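\documentclass[11pt,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Multi-agent rendezvous by bisecting three chords}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hegarty, Martinsson and Zhelezov studied $f(n)$ points placed independently and uniformly at random in a disc of radius $n$. The points sense and move exactly and can communicate within unit distance, but they have bounded memory and no clocks or compasses. These authors showed that if $Cn^2\log n<f(n)=o(n^3)$, for a large absolute constant $C$, then a randomised algorithm asymptotically almost surely merges the points in time $O(n)$. We give a simpler proof of their theorem, in the same model. About half of the points stand still and mark out the disc. Teams formed from the others find its center by bisecting three chords, and a leader is chosen there. All we need to know about the random configuration is how many points lie in a small ball.
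\end{abstract}

\maketitle
\setcounter{section}{-1}

\section{Notation}

The symbols $O$, $\Omega$ and $o$ have their usual meanings, and implied constants are absolute. The parameter $n$ is always taken to be large, and logarithms are natural. An event holds \emph{asymptotically almost surely (a.a.s.)} if its probability tends to one as $n\to\infty$. We write $B_\varepsilon(\bm p)$ for the open ball with center $\bm p$ and radius $\varepsilon$. Throughout, $\D$ is a closed disc in $\mathbb R^2$ with center $\bm c$ and radius $n$.

\section{Introduction}

Suppose you are standing somewhere in a large circular field, in thick fog, and have arranged to meet your friends ``in the middle''. You can see only the grass at your feet. Still, you can pace across the field in any direction, walk back to the midpoint of the chord you have measured, turn through a right angle and do the same again. This is Euclid's construction of the center of a circle \cite[Book III, Proposition 1]{E}. Your friends will arrive at the same spot, whichever directions they chose. In this note we apply this observation to a swarm of points which has to serve as its own field.

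In the \emph{multi-agent rendezvous problem}, identical mobile points in the plane, each aware only of those within unit distance, must gather at a single location. In the classical version the points do not communicate. In each round, a point observes the exact positions of its neighbors, computes a target and moves straight to it. Ando, Oasa, Suzuki and Yamashita \cite{AOSY} let each point head for the center of the smallest circle enclosing its neighbors. A broad class of such rules is known to finish in $O(\Delta^2)$ rounds on connected configurations of diameter $\Delta$ \cite{C}.

Hegarty, Martinsson and Zhelezov \cite{HMZ1} allowed neighbors to communicate, and counted all elapsed time instead of rounds. They proved that $f(n)$ uniformly random points in $\D$, each with bounded memory, can a.a.s.\ merge in time $O(n)$, provided that $Cn^2\log n<f(n)=o(n^3)$ for a large constant $C$. Since speeds are bounded, this order of time is optimal. A later conference paper \cite{HMZ2} gives the same bound for points with unlimited memory.

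The main difficulty is to choose a leader. In \cite{HMZ1}, the points which seem to lie on the boundary generate random binary strings, and copies of these are carried around the disc and compared. The analysis needs a second moment argument to show that there are only $O(n)$ boundary points, a tail bound for the cost of the comparisons, and a way to handle candidates which compete for neighbors to store their strings in. The first two of these remain even if memory is unlimited \cite[Remark 2.7]{HMZ1}.

We avoid all three by bringing the candidates together. Any number of them can walk to the center independently. Once there, they are all neighbors, and a leader can be chosen by tossing coins. The edge of the disc is visible only up to a constant error, so we bisect three chords instead of two. Bounded memory is dealt with by giving each candidate a crew to count its steps, and the same coin tossing procedure serves to form the crews.

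We know of no earlier use of chord bisection for this problem, but our other ingredients are familiar. Choosing a leader among mutual neighbors by repeated coin tosses appears in \cite[Remark 2.3]{HMZ1}. Our Lemma \ref{lem:knock} adapts the knockout loop of Gilbert and Newport, and its analysis by a union bound over pairs \cite[Lemma 3]{GN}, to points without clocks, using the standard mutual exclusion rule of raising one's own flag before looking at the others. Storing bits in a group of followers, and merging along the paths taken by a signal from the leader, are ideas from \cite{HMZ1}. Binary counters made of finite-memory particles are used in \cite{PR}, and in \cite{D} they record distances for a moving leader.

Section \ref{sect:main} contains the model and the proof. It quotes no result other than Chernoff's inequality. Section \ref{sect:comments} has a few comments and questions.

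\section{Rendezvous at the center of a disc}\label{sect:main}

We begin with two lemmas that do not involve communication. The first contains everything we need about the initial configuration.

\begin{lemma}\label{lem:dense}
Let $f(n)>10^6n^2\log n$. Place $f(n)$ points independently and uniformly at random in $\D$, and let a fair coin make each of them either a \emph{landmark} or a \emph{scout}. Then a.a.s.
\par (i) for every $\bm z\in\D$, the ball $B_{1/10}(\bm z)$ contains at least $12\log n$ points of each type;
\par (ii) every ball of radius $1/2$ contains $O(f(n)/n^2)$ points.
\end{lemma}

\begin{proof}
Tile the plane with squares of side $1/30$, and put $\mu=f(n)/(1800\pi n^2)>24\log n$. The number $X$ of points of a given type in a square contained in $\D$ is binomial with mean $\mu$. Chernoff's inequality \cite[Theorems 4.4 and 4.5]{MU} gives
\[
\mathbb P(X\le\mu/2)\le e^{-\mu/8}\le n^{-3},\qquad \mathbb P(X\ge2\mu)\le e^{-\mu/3}\le n^{-3}.
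\]
The second bound holds all the more for a square only partly in $\D$. As $O(n^2)$ squares meet $\D$, a.a.s.\ none of these deviations occurs. This gives (ii). For (i), note that $B_{1/10}(\bm z)\cap\D$ contains a ball of radius $1/20$, and hence a whole square, since $\sqrt2/30<1/20$.
\end{proof}

Now let $S$ be any set with
\begin{equation}\label{eq:S}
\D\subseteq S\subseteq B_{n+1/10}(\bm c).
\end{equation}
Consider a walker which starts in $S$, takes steps of length $1/5$, and learns after each step whether it is in $S$. To \emph{bisect in direction $\bm u$}, it does the following.
\begin{enumerate}
\item It steps in direction $\bm u$ until it lands outside $S$, at $\bm a$ say.
\item It steps in direction $-\bm u$ until it again lands outside $S$, at $\bm b$ say, and counts the number $m$ of these steps.
\item It takes $\lfloor m/2\rfloor$ steps in direction $\bm u$.
\end{enumerate}

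\begin{lemma}\label{lem:bisect}
Let $\bm u,\bm v$ be perpendicular unit vectors. A walker which starts in $\D$ and bisects in directions $\bm u$, $\bm v$, $\bm u$, in that order, ends in $B_{1/2}(\bm c)$. It takes between $5n$ and $100n$ steps.
\end{lemma}

\begin{proof}
Consider one bisection starting in $S$. The second leg retraces the first, so the starting point lies strictly between $\bm a$ and $\bm b$, and $m\ge2$. The walker therefore finishes at one of the intermediate stops of the second leg. This stop is in $S$, so the next bisection also starts in $S$, and it is within $1/10$ of the midpoint of $\bm a\bm b$.

Both $\bm a$ and $\bm b$ are outside $S$ but one step away from it, so they lie in the annulus $n<\|\bm z-\bm c\|<n+0.3$. A line at distance $d\le n$ from $\bm c$ meets this annulus in two intervals, placed symmetrically about the foot of the perpendicular from $\bm c$. Each has length
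\[
g(d)=\sqrt{(n+0.3)^2-d^2}-\sqrt{n^2-d^2}
=\frac{0.6n+0.09}{\sqrt{(n+0.3)^2-d^2}+\sqrt{n^2-d^2}}.
\]
The denominator is at least $\sqrt{0.6n+0.09}$, and it is at least $\sqrt3\,n$ if $d\le n/2$. Hence $g(d)\le\sqrt n$ always, and $g(d)<2/5$ if $d\le n/2$. If $\bm a$ and $\bm b$ lie in different intervals, then the walker finishes within $g(d)/2+1/10$ of the foot of the perpendicular.

Take coordinates $(x,y)$ with origin $\bm c$ and axes $\bm u,\bm v$. The first bisection starts in $\D$, that is, between the two intervals. So $\bm a$ and $\bm b$ are in different intervals, and it ends with $|x|\le\sqrt n/2+1/10\le n/2$. The second bisection thus has $d\le n/2$. Now $\|\bm a-\bm b\|=m/5\ge2/5>g(d)$, so again the intervals are different, and it ends with $|y|<3/10$. For the same reason the third ends with $|x|<3/10$, and it leaves $y$ unchanged. The final distance to $\bm c$ is less than $3\sqrt2/10<1/2$.

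Each of the nine legs has at most $10n+3$ steps, and in the last bisection $\|\bm a-\bm b\|>n$.
\end{proof}

We now recall the model, keeping the numbering of \cite{HMZ1}. Two points are \emph{neighbors} if they are at distance at most one.

\medskip\noindent
\emph{Assumptions 1--5.} Points move at speed at most one and communicate only with neighbors. Signals have a fixed speed, and the exact source of a signal can be located in time $O(1)$. Points never wear out.

\smallskip\noindent
\emph{Assumption 6.} There is a bounded set of \emph{colors} which a point can broadcast to all its neighbors. Switching a color on or off, or recognising it, takes time $O(1)$. A receiver can filter out the colors it is not interested in, and can pick out individual sources of a color at rate $\Omega(1)$.

\smallskip\noindent
\emph{Assumption 7.} In time $O(1)$, a point can generate a bit, possibly at random, and send it to a chosen neighbor, which learns where it came from.

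\smallskip\noindent
\emph{Assumption 8.} Having located a neighbor which broadcasts a color, a point can track it, and can \emph{follow} it so that the vector between them stays constant. If the neighbor is at rest, the point can walk straight to it at speed one.

\smallskip\noindent
\emph{Assumption 9.} Among three mutual neighbors, the first can point out the second to the third in time $O(1)$.

\smallskip\noindent
\emph{Assumptions 10--11.} For fixed $\varepsilon\in(0,1]$, a point $\bm p$ can sweep through all the points of $B_\varepsilon(\bm p)$ at rate $\Omega(1)$. In time $O(1)$ it can tell whether a given color is being broadcast in this ball. (It can also test whether a quadrant of the ball is empty, but we will not need this.)

\medskip
We read these assumptions as the algorithm of \cite{HMZ1} does. A point stores a bounded number of bits and keeps track of a bounded number of neighbors. It can turn through a prescribed angle, and move straight to a nearby spot specified by the positions of its neighbors (as in Steps 1A and 1B there). All points start at time zero. They have no clocks, but a point can \emph{pause} for a bounded time which exceeds any prescribed constant (as in Step 1A there). For convenience we let a point show several colors at once. This amounts to having one color for each combination, and filtering. A point which is being tracked is understood to show some color throughout.

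Our algorithm uses the following \emph{knockout} twice. Its entrants are at rest, and may enter at different times. An entrant turns blue and then plays rounds of the following form.
\begin{enumerate}
\item It tosses a fair coin. Until its next toss, it shows white if and only if the result is heads.
\item It pauses for at least one time unit, and for long enough that all color changes made before the pause become visible to neighbors.
\item It looks. If no neighbor is blue, it \emph{wins}: it stops playing and stays blue and white. Otherwise, if it tossed tails and some neighbor is white, it \emph{withdraws}: it stops playing and switches off blue.
\end{enumerate}
There is an absolute integer $R$ such that every round lasts between $1$ and $R$ time units.

\begin{lemma}\label{lem:knock}
Suppose a knockout has at least one and at most $N$ entrants, where $N\ge2$, and that all have entered by time $t$. Then
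\par (i) no two winners are neighbors;
\par (ii) not all entrants withdraw;
\par (iii) with probability at least $1-1/N$, every entrant has won or withdrawn by time $t+O(\log N)$.
\end{lemma}

\begin{proof}
(i) Of two neighboring entrants, the one that entered later sees the other's blue at every look, unless the other withdraws.

(ii) Suppose all withdraw, and consider the entrant whose final pause begins last. By then every entrant has displayed its final toss, which was tails. So this entrant sees no white and does not withdraw, a contradiction.

(iii) Let $\bm p,\bm q$ be neighboring entrants, neither of which has withdrawn at some time $s\ge t+R$. By (i) we may assume that $\bm p$ has not won, and it cannot win unless $\bm q$ withdraws. Each tosses at most $4R+1$ coins during $[s,s+4R]$. So, given the past, with probability at least $\delta=2^{-8R-2}$ all these tosses are tails for $\bm p$ and heads for $\bm q$. In that case one of the two withdraws by time $s+4R$. Indeed, if neither did, then $\bm q$ would be visibly blue and white throughout $[s+2R,s+4R]$, whether or not it had won, and $\bm p$ would play a whole round in this interval and withdraw.

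Thus the probability that some two neighbors both survive $j$ consecutive intervals of length $4R$ is at most $N^2(1-\delta)^j$. This is at most $1/N$ for a suitable $j=O(\log N)$. Once no two survivors are neighbors, each of them stops playing within time $O(1)$.
\end{proof}

We can now prove the main result of \cite{HMZ1}, which is Theorem 2.4 there.

\begin{theorem}\label{thm:main}
In the model of Assumptions 1--11, there are absolute constants $C_1,C_2>0$ and a randomised algorithm $\mathcal A$, using bounded memory per point and no knowledge of $n$ or $f$, with the following property. If $C_1n^2\log n<f(n)=o(n^3)$, and $f(n)$ points placed independently and uniformly at random in $\D$ execute $\mathcal A$, then a.a.s.\ they all merge by time $C_2n$.
\end{theorem}

\begin{proof}
Take $C_1=10^6$. Each point first tosses a coin to become either a landmark, which turns green, or a scout, which turns yellow. Landmarks stay at rest until Step 3. We assume from now on that the conclusions of Lemma \ref{lem:dense} hold. We will apply Lemma \ref{lem:knock} twice with $N=f(n)$, so that $\log N=O(\log n)$, and we also assume that the event in its part (iii) occurs both times. All of this holds a.a.s.

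\medskip\noindent
{\sc Step 1:} \emph{Form crews.}
All scouts enter a knockout at once, and we call its winners \emph{captains}. There is at least one captain, and no two are neighbors. We make the pauses long enough for all scouts to be visibly blue before anyone looks. A scout then wins only after all the scouts next to it have withdrawn. It can therefore switch off yellow, blue and white, and later leave, without affecting the rest of the knockout.

A captain at $\bm p$ sweeps $B_{1/2}(\bm p)$ for yellow points and enlists them one by one as its \emph{crew} $\bm q_1,\dots,\bm q_k$. Each recruit switches off yellow, is pointed out to the previous recruit, and follows the captain from then on. The balls swept by different captains are disjoint, so there is no competition. By Lemma \ref{lem:dense},
\[
12\log n-1\le k=O(f(n)/n^2)=o(n).
\]
Finally, the captain has four members of its crew move to $\bm p\pm\bm u/5$ and $\bm p\pm\bm v/5$, where $\bm u$ is the unit vector pointing at $\bm q_1$ and $\bm v$ is a unit vector perpendicular to it. We call these four the \emph{pointers}. Step 1 is over everywhere by time $o(n)$.

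The crew and its captain are mutual neighbors, and remain so as they move. They maintain two binary counters, initially zero, with $\bm q_i$ holding the $i$th lowest digit of each. To add or subtract one, the captain sends a request to $\bm q_1$. The carry or borrow is passed along the list, and the member at which it stops reports back. A borrow which runs off the end tells the captain that the counter was empty, and the counter is then cleared. In a run of $m$ increments, or of $m$ decrements, $\bm q_i$ is involved at most $m/2^{i-1}+1$ times, so the run takes time $O(m+k)$. Since $2^k>100n$, no count below will overflow.

\medskip\noindent
{\sc Step 2:} \emph{Walk to the center and choose a leader.}
Let $S$ be the union of the balls of radius $1/10$ about the landmarks. It satisfies \eqref{eq:S} by Lemma \ref{lem:dense}(i). A captain can test in time $O(1)$ whether it is in $S$, by looking for green within distance $1/10$. It takes a step by moving to the spot which one of its pointers occupies as the step begins. The crew follows, so the four available steps are always $\pm\bm u/5$ and $\pm\bm v/5$.

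As soon as its crew is ready, each captain performs the walk of Lemma \ref{lem:bisect}. In each bisection it counts $m$ on the first counter, and then empties that counter, taking one step for every two units removed. On the second counter it records the total number $M$ of its steps, so $5n\le M\le100n$. Different crews do not interact. Hence every captain comes to rest in $B_{1/2}(\bm c)$ by time $O(n)$. None does so before time $n$, because it has to travel a distance $M/5$.

On arrival, each captain enters a second knockout, played with a fresh pair of colors. All the entrants are neighbors. By Lemma \ref{lem:knock}, by time $O(n)$ exactly one has won and all the others have withdrawn. The winner is the \emph{leader}.

\medskip\noindent
{\sc Step 3:} \emph{Merge.}
We first build a tree, and only afterwards contract it. The leader turns red when it wins, which is after Step 1 has ended everywhere. The landmarks, the scouts which are still yellow and the captains which have withdrawn from the second knockout are all at rest, and they watch for red. On seeing it, such a point chooses a red neighbor as its \emph{parent}, pauses for at least one time unit, and turns red itself. The parent of a crew member is its captain. Every point follows its parent.

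Suppose for the moment that the leader does nothing further. Given $\bm z\in\D$, divide the segment from the leader to $\bm z$ into at most $2n+2$ pieces of length at most $1/2$, and choose a landmark within $1/10$ of each division point. This gives a chain of neighbors from the leader to $\bm z$, along which red spreads in time $O(n)$. So there is an absolute constant $K$ such that, by time $Kn$, every point other than the leader is following a parent. Each red point turned red at least one time unit after its parent, and crew members have no children. The parent relation therefore defines a tree, rooted at the leader, of depth at most $Kn+1$.

What the leader actually does after turning red is to count its second counter down to zero, pausing for at least $K$ time units after each decrement. This takes time at least $Kn$ and at most $O(n)$, so the tree is complete when it finishes. The leader then turns black. Any point whose parent is black stops following it, walks straight to it, and turns black on arrival.

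Black points are at rest at the leader's location. Every other point copies the motion of its highest non-black ancestor, possibly itself. So nobody exceeds speed one or loses contact with its parent, and each point turns black within time $O(1)$ of its parent. As the tree has depth $O(n)$, all points have merged by time $O(n)$.
\end{proof}

\begin{rem}\label{rem:memory}
Suppose each point may store $O(\log n)$ bits. A captain can then keep both counters itself, and need only enlist its four pointers. Step 1 takes time $O(\log f(n))$, and the rest of the proof is unchanged as long as this is $o(n)$. With this much memory, the conclusion of Theorem \ref{thm:main} therefore holds whenever $C_1n^2\log n<f(n)=e^{o(n)}$.
\end{rem}

\section{Comments and Questions}\label{sect:comments}

In \cite{HMZ1}, the condition $f(n)=o(n^3)$ controls both the number of boundary points and the number of neighbors of a point. Above, its one essential use is to let a captain finish enlisting in time. Question 3.6 of \cite{HMZ1} asks about denser configurations. Remark \ref{rem:memory} answers it up to $e^{o(n)}$ points, but only by relaxing the memory restriction. The obstacle with bounded memory is that a captain does not know when its crew is large enough.

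\begin{question}
\emph{With bounded memory, does Theorem \ref{thm:main} hold for $C_1n^2\log n<f(n)\le n^A$, for every fixed $A$?}
\end{question}

The exactness of the model matters to us in a specific place. The pointers must form a square, and Assumption 8 must carry this square across the disc without rotating it. We have not considered errors in these operations.

\begin{question}
\emph{Is there an equally short algorithm which, in time $O(n)$, brings all points into a ball of bounded radius when each measured length and angle has a small constant error?}
\end{question}

Finally, the proof is short because a disc has a center. It says nothing about the problem on a sphere \cite[Question 3.5]{HMZ1}, where the geometry singles out no meeting place.

\end{document}
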